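# THE OPTIMAL ORDER OF THE DETECTABILITY CONDITION FOR VARIABLE SELECTION CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A variable selection confidence set (VSCS) detects the true terms if each of its models contains all of them. We ask how large the non-centrality parameters of the wrong models must be, as a function of the number $d$ of predictors they drop, to guarantee that detection is possible. The setting is normal linear regression with unknown variance, any full-rank design with $p\le(1-\varepsilon)n$ predictors, and $p_0$ true terms, where $p_0/p\to0$ and $\log p_0$ is of order $\log n$. We construct a polynomial-time VSCS, with finite-sample coverage, that asymptotically detects the true terms whenever these parameters exceed $\xi_n+C\min\{g(d),\log p\}$. Here $\xi_n\to\infty$ arbitrarily slowly, $C$ is an absolute constant, and $g(d)=\{d(\log d)^3\log\log\log d\}^{1/2}$ for large $d$. Highly collinear examples show that neither $g(d)$ nor $\log p$ can be replaced by a quantity of smaller order, for any VSCS with valid coverage. In one of the examples, detection is impossible although the true model can be selected consistently.

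*Key words and phrases:* Collinearity, confidence set, detectability, linear regression, lower bound, variable selection.

## 1. Introduction

An analyst who reports a set of predictors would like to add that none of them can be spared. A confidence set of models supports this claim when those predictors appear in every one of its members. How strong must the signal be before the claim can be made for all the true predictors?

Ferrari and Yang (2015) studied this question for their exact confidence set (ECS), which collects the models that survive an F-test against the full model. Suppose a model $\gamma$ misses a true term. Let $d_\gamma$ be the number of predictors it drops, and $\delta_\gamma$ the non-centrality parameter of its F-statistic. Their Theorem 2 gives, as a necessary condition for the ECS to detect the true terms,

$$\min_\gamma\ \delta_\gamma/\sqrt{d_\gamma}\to\infty. \tag{1.1}$$

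It states, as a sufficient condition, that all such models satisfy

$$\delta_\gamma\ge c\left\{\xi_n+\sqrt{d_\gamma\log(ep/d_\gamma)}\right\},\qquad \xi_n\to\infty, \tag{1.2}$$

for a suitable constant $c$. Zheng, Ferrari and Yang (2019) later reported that (1.2) is not sufficient for the ECS. They replaced it by the much stronger requirement that $\delta_\gamma$ exceed a large multiple of $d_\gamma\log(p/d_\gamma)$. This leaves open whether (1.2), or even (1.1), is enough for some other confidence set.

We answer both questions. Write $\operatorname{Log}x=\max(1,\log x)$ and

$$g(d)=\left\{d\,(\operatorname{Log}d)^3\operatorname{Log}\operatorname{Log}\operatorname{Log}d\right\}^{1/2}.$$

Under the dimension assumptions of Ferrari and Yang (2015), we construct a VSCS that detects the true terms on every full-rank design as soon as

$$\delta_\gamma\ge\xi_n+C\min\{g(d_\gamma),\log p\}\quad\text{for every }\gamma\text{ that misses a true term}. \tag{1.3}$$

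This is weaker than (1.2). We then give examples showing that no valid confidence set can reduce the order of either term in the minimum. In particular, (1.1) is not sufficient for any method, and it remains insufficient when $\sqrt d$ is replaced by $\sqrt d(\operatorname{Log}d)^{3/2}$.

Other confidence sets of models have been proposed by Hansen, Lunde and Nason (2011), Li et al. (2019) and Tse (2027). Gao and Aragam (2025) study the limits of selecting a single model under dependence, and Nickl and van de Geer (2013) show that confidence balls can be harder to obtain than estimators in sparse regression. To our knowledge, the weakest order of a condition such as (1.3), over all confidence sets, has not been determined before.

Section 2 gives the construction and its detectability condition, and Section 3 gives the lower bounds. Section 4 compares the results with those of Zheng, Ferrari and Yang (2019), and Section 5 discusses their limits. The theorems are proved in the Appendix.

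## 2. A Confidence Set by Elimination and Confirmation

### 2.1. Setup

Let

$$Y_i=\beta_0+\sum_{j=1}^p\beta_jx_{j,i}+\sigma Z_i,\qquad i=1,\dots,n,$$

where $Z\sim N(0,I_n)$ and $\sigma>0$ is unknown. The design is fixed and, with the intercept, has full column rank. We assume $p\le n-2$. A model is a subset of $\{1,\dots,p\}$. The true model is $\gamma^*=\{j\ge1:\beta_j\ne0\}$, its size is $p_0$, and the remaining predictors are called null. Let $\Gamma_u$ be the set of models that do not contain $\gamma^*$.

Fix $0<\alpha<1$. A possibly randomized VSCS $\widehat\Gamma$ is *honest* for a given design if $P(\gamma^*\in\widehat\Gamma)\ge1-\alpha$ for all $\beta$ and $\sigma$. Let $\mathcal D$ be the event that every model in $\widehat\Gamma$ contains $\gamma^*$. Asymptotic detection means $P(\mathcal D)\to1$, where the design and the parameters may change with $n$.

Let $u_j$ be the residual of the $j$th predictor on the other predictors and the intercept, scaled to unit length. The $u_j$ are linearly independent. Put $m=EY/\sigma$ and $\mu_j=\langle u_j,m\rangle$, which is a positive multiple of $\beta_j$. Let $P_D$ be the projection onto the span of $\{u_j:j\in D\}$. If $\gamma$ drops the set $D$, its residual sum of squares exceeds that of the full model by $\|P_DY\|^2$. Hence

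$$d_\gamma=|D|,\qquad\delta_\gamma=\delta(D):=\|P_Dm\|^2.$$

If $D$ consists of null predictors, then $P_Dm=0$, and so

$$\delta(D\cup\{j\})=\frac{\mu_j^2}{\|(I-P_D)u_j\|^2},\qquad j\notin D. \tag{2.1}$$

Let $[\sigma_-,\sigma_+]$ be the equal-tailed chi-square interval for $\sigma$ from the full model, with coverage $1-\alpha/2$. It is independent of $P_{\{1,\dots,p\}}Y$.

### 2.2. The construction

For $a>0$, put $\theta_i=a+2\sqrt{\log i}$, $i\ge1$.

**Step 1 (elimination).** For each starting point $s$, visit the predictors once in the cyclic order $s,s+1,\dots$, beginning with $D=\emptyset$. If the $i$th predictor visited is $j$, compute

$$T=\frac{|\langle(I-P_D)u_j,Y\rangle|}{\sigma_+\|(I-P_D)u_j\|}.$$

Add $j$ to $D$ if $T\le\theta_i$, keep it if $T\ge\theta_i+2a$, and abandon the run otherwise. A completed run returns the predictors it kept. A model returned by more than $p/2$ starting points is called the *candidate*. There may be no candidate.

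**Step 2 (confirmation).** Let $S$ be the candidate. Apply Gram–Schmidt to the $u_j$ with $j\notin S$, in increasing order of $j$, to obtain $e_1,e_2,\dots$. Let $Q_k$ be the projection onto the orthogonal complement of $e_1,\dots,e_k$. Let $L$ be the number of integers $d\ge1$ with $g(d)\le\log p$. For $l\ge1$, define

$$k_l=\min\{2^{2^l},L,p-|S|\},\qquad c_{jl}=\sum_{t\le k_l}\sqrt t\,\langle e_t,u_j\rangle^2,$$

$$U_l=\sum_{t\le k_l}\frac{\langle e_t,Y\rangle^2-\sigma_-^2}{\sqrt t},\qquad R_l=2\max(U_l,0)+4\sigma_+^2\theta_l(\theta_l+2^{l/2}).$$

A predictor $j\in S$ is *confirmed* if, for some $l$,

$$|\langle Q_{k_l}u_j,Y\rangle|>\sigma_+\theta_l+\sqrt{c_{jl}R_l}. \tag{2.2}$$

Up to scale, the left side is the estimate of $\beta_j$ after $k_l$ eliminated predictors are dropped. The square root bounds the bias caused by dropping them.

Set $S_a=S$ if a candidate $S$ exists and all its members are confirmed, and $S_a=\emptyset$ otherwise. Choose a positive integer $a_0$ with $6\sum_{a\ge a_0}e^{-a^2/2}\le\alpha/2$, and define

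$$\widehat\Gamma_*=\left\{\gamma:\gamma\supseteq S_{a_0}\cup S_{a_0+1}\cup\dots\cup S_{a_0+p}\right\}.$$

Once $k_l$ stops growing, the right side of (2.2) increases with $l$, so later values of $l$ need not be examined. The union can therefore be computed in polynomially many arithmetic operations.

Several ingredients have precedents. Bounding a bias by a chi-square statistic underlies the confidence balls of Li (1989) and Baraud (2004). Reporting an answer only when it is stable is the idea of Dwork and Lei (2009). Requiring every member of $S$ to pass, without a multiplicity correction, is the intersection-union principle (Berger (1982)).

### 2.3. Detectability conditions

**Theorem 1.** *The set $\widehat\Gamma_*$ is honest for every full-rank design with $p\le n-2$. There is an absolute constant $C$ with the following property. If $p\to\infty$, $p\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, $p_0\le p/8$, and (1.3) holds for some $\xi_n\to\infty$, then $\widehat\Gamma_*$ asymptotically detects the true terms.*

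The construction uses neither $p_0$ nor $\xi_n$. In the terminology of Ferrari and Yang (2015), $\widehat\Gamma_*$ is expansive and has a single lower boundary model.

**Corollary 1.** *Under the dimension assumptions of Theorem 1, suppose that (1.2) holds on $\Gamma_u$ with any fixed $c>0$. Then $\widehat\Gamma_*$ asymptotically detects the true terms, and its lower boundary model equals $\gamma^*$ with probability at least $1-\alpha-o(1)$.*

To see this, consider the ratio of $\min\{g(d),\log p\}^2$ to $d\log(ep/d)$. It is $O\{(\log\log p)^4/\log p\}$ for $d\le\log^2p$. For larger $d$ it is $O(1/\log p)$, because $d\log(ep/d)$ increases on $[1,p]$. Thus (1.2) implies (1.3), with $c\xi_n$ in place of $\xi_n$, for large $n$. The last assertion holds whenever both coverage and detection occur.

## 3. Lower Bounds for All Confidence Sets

The next two results hold at a single coefficient vector for each $n$. They apply even to a confidence set designed with that vector in mind.

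**Theorem 2.** *Suppose $p_0\to\infty$ and $p_0\le p\le n-2$. There are full-rank designs, coefficient vectors with $p_0$ true terms, and a sequence $\xi_n\to\infty$ such that, for all large $n$,*

$$\delta_\gamma\ge\xi_n+g(d_\gamma)/500\qquad\text{for all }\gamma\in\Gamma_u,$$

*and every sequence of honest VSCSs has $\limsup P(\mathcal D)\le\alpha$.*

The value $\alpha$ can be attained without the data, by reporting only the full model with probability $\alpha$ and all models otherwise. So nothing beats a random guess in these examples, although they satisfy (1.1).

**Theorem 3.** *Suppose $p_0\to\infty$ and $p_0\le p\le n-2$. Let $k_n$ be positive integers, let $T_n$ be arbitrary, and let $0<h_n=o(\min\{\sqrt{k_n},\log p_0\})$. There are full-rank designs and coefficient vectors with $p_0$ true terms such that, for $\gamma\in\Gamma_u$,*

$$\delta_\gamma\ge h_n\ \text{ always},\qquad\delta_\gamma\ge T_n\ \text{ if }d_\gamma>k_n,$$

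*and every sequence of honest VSCSs has $\limsup P(\mathcal D)\le\alpha$.*

Ferrari and Yang (2015) assume that $p\le(1-\varepsilon)n$, $p_0/p\to0$, and $\log p_0$ is of order $\log n$. All three theorems then apply. By Theorem 2, the function $g$ in (1.3) cannot be replaced by any function that is $o(g(d))$ as $d\to\infty$. By Theorem 3 with $k_n=\lceil\log^2p\rceil$, the cap $\log p$ cannot be replaced by $o(\log p)$.

The obstacle in Theorem 2 does not lie in finding the true model.

**Corollary 2.** *In Theorem 2, suppose also that $p_0\le p/8$ and $p\le(1-\varepsilon)n$. Then the candidate from Step 1, with $a=\sqrt{\xi_n}/9$, equals $\gamma^*$ with probability tending to one, although no honest VSCS asymptotically detects the true terms.*

This follows from Lemma 1 in the Appendix, since $\xi_n/2+g(d)/500\ge64\log d$ for all $d$ when $n$ is large.

Informally, the factors in $g$ arise as follows. Confirming a weak term requires ruling out nearby dense models in which that term vanishes. Such a model can hide a squared displacement of order $\sqrt d$ in $d$ directions. It can also spread its displacement over about $\log d$ dyadic blocks of directions, which produces $(\log d)^{3/2}$. Finally, it can choose among about $\log\log d$ disjoint ranges of blocks, and guarding against them all costs the square root of the logarithm of their number.

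## 4. Comparison with the Work of Zheng, Ferrari and Yang (2019)

Zheng, Ferrari and Yang (2019) treat likelihood ratio confidence sets in general parametric models, a wider setting than ours. They show that a large multiple of $d_\gamma\log(p/d_\gamma)$ suffices for detection. Their Theorem 3 supports the sharpness of this order for their set in normal regression.

We allow the confidence set to vary. One improvement is then elementary. The set of models that contain every predictor with a Bonferroni-significant t-statistic is honest, and it detects the true terms when all $\delta_\gamma$ exceed a large multiple of $\log p$. Both conditions require order $\log p$ already at $d_\gamma=1$. Condition (1.3) requires only divergence there, and its right side can be $o(\log p)$ wherever $g(d_\gamma)=o(\log p)$.

The improvement is strict. Under the dimension assumptions of Theorem 1, multiply the coefficients in Theorem 2 by $\sqrt{500C}$. Then $\widehat\Gamma_*$ detects the true terms. Yet some true terms have $\mu_j^2=o(\log p)$, as noted at the end of the proof of Theorem 2, so the Bonferroni set does not.

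The improvement over the Bonferroni set concerns collinear designs. If the correlation matrix of the predictors has bounded condition number, then $\delta(D\cup\{j\})$ is of the same order as $\delta(\{j\})$ for every set $D$ of null predictors. In that case (1.3) forces all $\delta_\gamma$, $\gamma\in\Gamma_u$, to be at least of order $\log p$.

## 5. Concluding Remarks

Under the assumptions of Ferrari and Yang (2015), their original sufficient condition is correct for a different confidence set, and (1.3) gives the order to which it can be lowered. Their necessary condition is not sufficient for any honest set.

These are asymptotic, worst-case statements. The constants in Theorems 1 and 2 do not match. The logarithmic factors in $g$ arise from a range of values of $d$; at one isolated value, Theorem 3 forces only $\min\{\sqrt d,\log p_0\}$. The set $\widehat\Gamma_*$ is conservative, and with weak signals it may contain every model. Intersecting it with the ECS, each at level $1-\alpha/2$, preserves honesty and the detection guarantee while retaining the information in the F-tests.

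## Appendix: Proofs

We use $P(|N(0,1)|>x)\le e^{-x^2/2}$ and three standard results, in which $Z$ is a standard normal vector.

* **Isoperimetry** (Borell (1975)). If $P(Z\in E)=\Phi(x)$, then $P\{\operatorname{dist}(Z,E)<r\}\ge\Phi(x+r)$.
* **Weighted chi-squares** (Laurent and Massart (2000), Lemma 1). Let $W=\sum w_t(Z_t^2-1)$ with $w_t\ge0$. Each of the events $W<-2\|w\|\sqrt x$ and $W>2\|w\|\sqrt x+2x\max_tw_t$ has probability at most $e^{-x}$.
* **Entropy bound** (Dudley (1967)). If a finite set $V$ lies in the centered ball of radius $\rho$ and has covering numbers $N(r)$, then $E\max_{v\in V}|\langle v,Z\rangle|\le K\int_0^\rho\sqrt{\log\{2N(r)\}}\,dr$, with $K$ absolute.

### A.1. Proof of Theorem 1: coverage

Condition on the residual sum of squares of the full model, and suppose $\sigma_-\le\sigma\le\sigma_+$. By the choice of $a_0$, it is enough to show that $P(S_a\not\subseteq\gamma^*)\le6e^{-a^2/2}$ for each $a$.

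*The candidate is essentially nonrandom.* Suppose two values of $P_{\{1,\dots,p\}}Y$ give different candidates. The two majorities share a starting point, whose two runs are completed and return different models. At their first different decision, the runs have the same $D$, and their values of $T$ differ by at least $2a$. Thus the regions that give different candidates are at distance at least $2a\sigma$ from each other.

Order these regions by decreasing probability, and let $S^0$ be the candidate of the first. Let $E$ and $O$ be the unions of the even-numbered and odd-numbered regions. Then $P(E)\le P(O)$, so isoperimetry gives $P(E)\le\Phi(-a)$. The regions numbered $3,5,\dots$ have total probability at most $P(E)$. A candidate other than $S^0$ therefore occurs with probability at most $2\Phi(-a)\le e^{-a^2/2}$.

*A fixed null predictor is rarely confirmed.* If $S^0\subseteq\gamma^*$, we are done. Otherwise fix $j\in S^0\setminus\gamma^*$ and run Step 2 with the fixed set $S^0$. For a given $l$, put $m_t=\langle e_t,m\rangle$, $Z'_t=\langle e_t,Z\rangle$ and $R=\sum_{t\le k_l}m_t^2/\sqrt t$. Then

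$$\frac{U_l}{\sigma^2}\ge R+2\sum_{t\le k_l}\frac{m_tZ'_t}{\sqrt t}+\sum_{t\le k_l}\frac{Z_t'^2-1}{\sqrt t}.$$

The second term is centered normal with variance at most $4R$. The squared weights in the third sum to at most $2^{l+1}$. Outside an event of probability $2e^{-\theta_l^2/2}$, we therefore have

$$U_l/\sigma^2\ge R-2\theta_l\sqrt R-2^{1+l/2}\theta_l\ge R/2-2\theta_l(\theta_l+2^{l/2}),$$

which gives $\sigma^2R\le R_l$.

Since $\mu_j=0$, the Cauchy–Schwarz inequality gives

$$|\langle Q_{k_l}u_j,m\rangle|=\Big|\sum_{t\le k_l}\langle e_t,u_j\rangle m_t\Big|\le\sqrt{c_{jl}R}.$$

Also $|\langle Q_{k_l}u_j,Z\rangle|\le\theta_l$ outside an event of probability $e^{-\theta_l^2/2}$. Hence (2.2) has probability at most $3e^{-\theta_l^2/2}\le3e^{-a^2/2}l^{-2}$. The sum over $l$ is below $5e^{-a^2/2}$, as required. ∎

### A.2. Two lemmas

When $p\le(1-\varepsilon)n$, we have

$$\sigma_\pm^2/\sigma^2=1+O_P(n^{-1/2}). \tag{A.1}$$

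**Lemma 1.** *Suppose $p_0\le p/8$ and $\delta_\gamma\ge36a^2+64\log d_\gamma$ on $\Gamma_u$. Then the candidate equals $\gamma^*$ with probability at least $1-12e^{-0.4a^2}-P(|\sigma_+/\sigma-1|>0.1)$.*

*Proof.* Call a starting point bad if true terms form a strict majority of some initial segment of its run, and good otherwise. There are at most $2p_0$ bad points. Indeed, extend the cycle periodically and scan $r$ periods from left to right. At each bad point not yet covered, lay down a segment that witnesses its badness. The segments are disjoint, cover all the bad points scanned, and lie within $r+1$ periods. Their total length is at most $2(r+1)p_0$, and we let $r\to\infty$.

Fix a good starting point, and consider the ideal run that drops exactly the null predictors. Its sets $D$ are nonrandom. With probability at least

$$1-\sum_ie^{-0.4\theta_i^2}\ge1-3e^{-0.4a^2},$$

the standardized noise at its $i$th visit is at most $0.9\theta_i$ in absolute value for all $i$.

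At a null predictor, the standardized mean is zero. At a true predictor $j$, we have $|D|+1\ge i/2+1\ge\sqrt i$. By (2.1), the absolute standardized mean is then at least

$$(36a^2+32\log i)^{1/2}\ge4.2a+4\sqrt{\log i}=0.9\theta_i+1.1(\theta_i+2a).$$

If the noise bounds hold and $|\sigma_+/\sigma-1|\le0.1$, the actual run thus follows the ideal one.

There are at least $3p/4$ good starting points. By Markov's inequality, the noise bounds fail for $p/4$ or more of them with probability at most $12e^{-0.4a^2}$. ∎

Put $v_j=u_j/\mu_j$ for $j\in\gamma^*$. The next lemma shows that the weak true terms, however numerous, form a set of low metric dimension. It uses the models that miss several true terms at once.

**Lemma 2.** *Let $M\ge2$ be an integer and $q=M^{12}$. Suppose there are at least $M^4$ null predictors, and $\delta_\gamma\ge64\sqrt{d_\gamma}$ for all $\gamma\in\Gamma_u$ with $d_\gamma\le q$. For $0<r<1$, the set $V=\{v_j:1\le|\mu_j|\le M\}$ can be covered by $(3/r)^{2q}$ balls of radius $2r$.*

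*Proof.* Take an orthonormal basis of the span of $M^4$ null vectors $u_j$. By (2.1), each $v\in V$ is within $1/(8M)$ of this span, while $1/M\le\|v\|\le1$. So there is a signed basis vector $e$ with $1/(2M^3)\le\langle e,v\rangle\le1$. It follows that $V$ is covered by at most $4M^{16}/r$ slabs of the form

$$\{v\in V:x\le\langle e,v\rangle\le x+r/q\},\qquad x\ge1/(2M^3).$$

Take any $q$ members of one slab, with index set $D$. Write the unit vector $y=P_Dm/\|P_Dm\|$ as $\sum_{j\in D}b_jv_j$. Since $\langle v_j,m\rangle=1$, we have $\sum b_j=\sqrt{\delta(D)}\ge8M^3$. Therefore

$$1\ge\langle e,y\rangle\ge x\sum b_j-\frac rq\sum|b_j|\ge4-r\max|b_j|.$$

Some $|b_j|$ is at least $1/r$, and that $v_j$ is within $r$ of the span of the other $q-1$ vectors.

We claim that the whole slab is within $r$ of a subspace of dimension less than $q$. This is trivial if it has fewer than $q$ members. Otherwise choose $q-1$ members whose parallelepiped has the largest volume, say $\Omega>0$, and let $F$ be their span. Adding another member $v$ gives volume $\Omega\operatorname{dist}(v,F)$. By the previous paragraph and maximality, this volume is at most $\Omega r$. The claim follows.

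The unit ball of the subspace is covered by $(3/r)^q$ balls of radius $r$. Since $4M^{16}/r\le(3/r)^q$, the lemma is proved. ∎

### A.3. Proof of Theorem 1: detection

Take $C\ge64$ and fix an integer $a\ge a_0$. Since $\min\{g(d),\log p\}\ge\log d$ for $d\le p$, Lemma 1 applies for large $n$. We show that Step 2, run with the fixed set $S=\gamma^*$, confirms every true term with probability tending to one. It then follows that $\liminf P(\mathcal D)\ge1-12e^{-0.4a^2}$, and we let $a\to\infty$.

Since $L\le\log^2p$, we have $k_l=\min\{2^{2^l},L\}$ for large $n$. All $\langle e_t,m\rangle$ vanish. For $j\in\gamma^*$, (2.1) and (1.3) give

$$\|Q_{t-1}v_j\|^2\le\frac1{Cg(t)}\quad(1\le t\le L),\qquad\|Q_Lv_j\|^2\le\frac1{C\log p}. \tag{A.2}$$

Put $M_l=2^{2^{l-5}}$, so that $k_l=\min\{M_l^{32},L\}$, and let

$$J_l=\{j:M_l^{1/2}<|\mu_j|\le M_l\}.$$

Because $\mu_j^2\ge\xi_n$ on $\gamma^*$, the sets $J_l$ with $l\ge l_n$ partition $\gamma^*$, for some $l_n\to\infty$. We verify (2.2) at index $l$ for all $j\in J_l$ and $l\ge l_n$ simultaneously. Below, $C_1$ and $C_2$ are absolute constants.

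*The bias bound.* We have

$$\frac{U_l}{\sigma^2}=\sum_{t\le k_l}\frac{\langle e_t,Z\rangle^2-1}{\sqrt t}+\Big(1-\frac{\sigma_-^2}{\sigma^2}\Big)\sum_{t\le k_l}\frac1{\sqrt t}.$$

By (A.1), the last term is $O_P(n^{-1/2}\log p)$, uniformly in $l$. The first exceeds $2^{1+l/2}\theta_l+\theta_l^2$ with probability at most $l^{-2}$. For large $n$ and $l\ge l_n$, we have $\theta_l\le3\sqrt{\log l}\le2^{l/2}$. Thus, with probability tending to one,

$$R_l\le C_1\sigma^2(2^l\log l)^{1/2}\qquad\text{for all }l\ge l_n. \tag{A.3}$$

Let $j\in J_l$ and $M=M_l$. Use $\sqrt t\le\sum_{s\le t}s^{-1/2}$, exchange the sums, and apply (A.2) for $t>M$:

$$\frac{c_{jl}}{\mu_j^2}\le\sum_{t\le k_l}\frac{\|Q_{t-1}v_j\|^2}{\sqrt t}\le\sum_{t\le M}\frac1{M\sqrt t}+\sum_{t>M}\frac1{C\sqrt t\,g(t)}\le\frac2{\sqrt M}+\frac2{C(\log M\,\log\log\log M)^{1/2}}.$$

The last term is at most $C_2C^{-1}(2^l\log l)^{-1/2}$. Choose $C\ge32C_1C_2$. By (A.3), $c_{jl}R_l\le\sigma^2\mu_j^2/16$ for large $n$. Also $\theta_l=o(M_l^{1/2})$. So, with probability tending to one, the right side of (2.2) is at most $\sigma|\mu_j|/2$ for all the pairs $(j,l)$ considered.

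*The noise.* The left side of (2.2) is $\sigma|\mu_j|\,|1+\langle Q_{k_l}v_j,Z\rangle|$. It remains to show that, with probability tending to one,

$$|\langle Q_{k_l}v_j,Z\rangle|\le1/4\qquad\text{for all }j\in J_l,\ l\ge l_n. \tag{A.4}$$

For the terms with $k_l=L$, (A.2) bounds the total failure probability by $p\cdot p^{-C/32}\le1/p$.

If $k_l=M_l^{32}<L$, then $\|Q_{k_l}v_j\|\le M_l^{-8}$ by (A.2), and Lemma 2 applies with $M=M_l$. Projection does not increase covering numbers, so the entropy bound gives

$$E\max_{j\in J_l}|\langle Q_{k_l}v_j,Z\rangle|=O\Big(M_l^6\int_0^{M_l^{-8}}\sqrt{\log(6/r)}\,dr\Big)=O(M_l^{-1}).$$

Since $\sum_{l\ge l_n}M_l^{-1}\to0$, Markov's inequality completes the proof of (A.4). ∎

### A.4. From vector configurations to designs

The lower bounds use the chi-square mixture method (Ingster and Suslina (2003)). Mixing over scales to gain an iterated logarithm follows Spokoiny (1996). The main task is to build one design that meets the required bound on $\delta_\gamma$ for every wrong model.

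From here on, $v_1,\dots,v_q$ and $z_1,\dots,z_q$ denote vectors in $\mathbb R^N$ with $\langle v_j,z_j\rangle=1$. For a probability vector $\pi$, let

$$\chi^2=\sum_{j,j'}\pi_j\pi_{j'}\left(e^{\langle z_j,z_{j'}\rangle}-1\right).$$

This is the chi-square divergence of $\sum\pi_jN(-z_j,I)$ from $N(0,I)$.

Let $v^{(r)}$ be $v$ with its first $\min(r,N)$ coordinates set to zero. For nonempty $B\subseteq\{1,\dots,q\}$, put $\Delta(B,r)=\infty$ if the $v_j^{(r)}$, $j\in B$, are linearly dependent. Otherwise put

$$\Delta(B,r)=\min\{\|z\|^2:\langle v_j^{(r)},z\rangle\ge1\text{ for all }j\in B\}.$$

**Lemma 3.** *Let $q\le p_0\le p\le n-2$ and $T<\infty$. There are a full-rank design and coefficients, with $\sigma=1$ and $\gamma^*=\{1,\dots,p_0\}$, such that the following hold.*

*(a) If $D$ meets $\{q+1,\dots,p_0\}$, then $\delta(D)\ge T$. For every other $D$ that meets $\gamma^*$,*

$$\delta(D)\ge\min\{T,\ \Delta(D\cap\gamma^*,|D\setminus\gamma^*|)/2\}.$$

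*(b) Every honest VSCS has $P(\mathcal D)\le\alpha+\chi+1/n$.*

*Proof.* If the $v_j^{(r)}$, $j\in B$, are dependent, the map $z\mapsto(\langle v_j^{(r)},z\rangle)_{j\in B}$ has a proper subspace as its range. Choose $\beta_1,\dots,\beta_q\in(1,2)$ so that $(\beta_j)_{j\in B}$ avoids each of these finitely many subspaces. Choose them so close to one that replacing $z_j$ by $\beta_jz_j$ increases $\chi$ by at most $1/n$.

For $q<j\le p_0$, put $v_j=0$ and $\beta_j=1$. For $j>p_0$ and a small $\eta>0$, put

$$v_j=(1,j\eta,\dots,(j\eta)^{N-1}),\qquad\beta_j=0.$$

Let $w_j=(v_j,\eta^Nf_j)\in\mathbb R^{N+p}$, where $f_1,\dots,f_p$ is the standard basis of $\mathbb R^p$. The $w_j$ span a space $H$ of dimension $p$. Identify $H$ isometrically with a subspace of $\mathbb R^n$ orthogonal to the constant vector. Take as predictors the basis $x_1,\dots,x_p$ of $H$ dual to $w_1,\dots,w_p$, and let $m=\sum\beta_jx_j$. Then $u_j=w_j/\|w_j\|$, and

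$$\delta(D)=\min\{\|y\|^2:y\in\mathbb R^{N+p},\ \langle w_j,y\rangle=\beta_j\text{ for all }j\in D\}.$$

To prove (a), suppose $\delta(D)$ has a finite limit along a sequence $\eta\to0$. The minimizers $y=(z,z')$ are bounded, so we may assume $z\to\bar z$. Then $\langle v_j,\bar z\rangle=\beta_j$ for $j\in B=D\cap\gamma^*$, which forces $B\subseteq\{1,\dots,q\}$.

Let $r=|D\setminus\gamma^*|$. The polynomial with coefficient vector $z$ is $O(\eta^N)$ at $r$ points that tend to zero and are at least $\eta$ apart. For $t\le\min(r,N)$, its divided difference at $t$ of these points is $O(\eta^{N-t+1})$, and it converges to the $t$th coordinate of $\bar z$. That coordinate is therefore zero.

Hence $\langle v_j^{(r)},\bar z\rangle=\beta_j$ on $B$. By the choice of $\beta$, these $v_j^{(r)}$ are independent, and the limit of $\delta(D)$ is at least $\|\bar z\|^2\ge\Delta(B,r)$. As there are finitely many $D$, (a) holds for small $\eta$.

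For (b), let $\Pi$ be the projection onto $H$, and put $m_j=m-\beta_j\Pi(z_j,0)$ for $j\le q$. The $j$th regression coefficient of $m_j$ is $\langle w_j,m_j\rangle=0$. By honesty, the event that every reported model contains $\{1,\dots,p_0\}$ has probability at most $\alpha$ under each $N(m_j,I)$, and hence under their $\pi$-mixture. Projection does not increase the chi-square divergence. The mixture is therefore within $\chi+1/n$ of $N(m,I)$ in total variation. ∎

### A.5. Proof of Theorem 2

*The vectors.* Let $h$ be a large integer. We build one group of vectors for each $l=h+1,\dots,2h$. Suppressing their dependence on $l$, put

$$b=2^l,\qquad k=2^{4b},\qquad A=(b^3\log l)^{1/2},\qquad\kappa=k^{-1/7}.$$

Group $l$ has $q_l=\lceil\exp(k^{2/3})\rceil$ members, each of weight $\pi_j=1/(hq_l)$. Let $h=h_n\to\infty$ so slowly that $q=\sum q_l\le p_0$ for large $n$.

Block $i$ consists of the coordinates $2^i<t\le2^{i+1}$. Group $l$ uses the $b$ blocks with $4b<i\le5b$, so different groups use disjoint blocks. For each member $j$ and each of its blocks $i$, let $s_{ji}$ be a unit vector supported on that block, with entries $\pm2^{-i/2}$. All signs are independent and uniform. Define

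$$\rho_i^2=\frac{2^{-i/2}}A,\qquad v_j=\sum_{4b<i\le5b}\rho_is_{ji},\qquad z_j=\sum_{4b<i\le5b}\frac{s_{ji}}{b\rho_i}.$$

Then $\langle v_j,z_j\rangle=1$.

*The divergence.* Pairs from different groups contribute zero to $\chi^2$. For distinct members of group $l$, the bound $\cosh x\le e^{x^2/2}$ gives

$$Ee^{\langle z_j,z_{j'}\rangle}\le\exp\Big\{\sum_i\frac{2^{-i}}{2b^4\rho_i^4}\Big\}=\exp\Big(\frac{A^2}{2b^3}\Big)=\sqrt l.$$

Also $\|z_j\|^2=Ab^{-2}\sum_i2^{i/2}\le4k^{5/8}\le\log q_l$ for large $h$. Therefore

$$E\chi^2\le h^{-2}\sum_l\sqrt l\le\sqrt{2/h}.$$

By Hoeffding's inequality, $P(\langle s_{ji},s_{j'i}\rangle>\kappa)\le\exp(-k^{5/7}/2)$ for $j\ne j'$. Moreover $\sum_lbq_l^2\exp(-k^{5/7}/2)\to0$, because $5/7>2/3$. We can thus fix signs for which

$$\chi^2\le2\sqrt{2/h},\qquad\langle s_{ji},s_{j'i}\rangle\le\kappa\ \text{ for all }i\text{ and all }j\ne j'\text{ in the same group}. \tag{A.5}$$

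*The non-centrality parameters.* Fix $B$ and $r$ with $\Delta=\Delta(B,r)<\infty$, and put $d=r+|B|$. Let $l$ be the highest group represented in $B$, and let $d_1$ be the number of its members in $B$.

The lower groups are supported on the first $2^{5b/2+1}\le k$ coordinates. All members of $B$ are supported on the first $2^{5b+1}=2k^{5/4}$. Linear independence of the $v_j^{(r)}$ gives $|B|-d_1\le k$ and $d\le2k^{5/4}$. Hence $d'=r+k+d_1$ satisfies

$$\max(d,k)\le d'\le3k^{5/4}. \tag{A.6}$$

Let $\bar v$ be the average of the $d_1$ vectors $v_j^{(r)}$ from group $l$. Every feasible $z$ has $\langle\bar v,z\rangle\ge1$, so $1/\Delta\le\|\bar v\|^2$. A block can contribute to $\bar v$ only if $2^i\ge\max(r/2,2k)\ge(r+k)/3$. Summing $\rho_i^2$ over these blocks and using (A.5),

$$\frac1\Delta\le\frac6{A\sqrt{r+k}}\Big(\frac1{d_1}+\kappa\Big).$$

Now $d_1\sqrt{r+k}\ge\sqrt{d'/2}$. For large $h$, (A.6) also gives $\sqrt{r+k}/\kappa\ge k^{9/14}\ge\sqrt{d'}$. It follows that $\Delta\ge A\sqrt{d'}/15$.

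For large $h$, (A.6) implies $\operatorname{Log}d'\le4b$ and $\operatorname{Log}\operatorname{Log}\operatorname{Log}d'\le\log l$. Thus $g(d')\le8A\sqrt{d'}$, and

$$\frac\Delta2\ge\frac{g(d')}{240}\ge\frac{g(k)+g(d)}{480}\ge h+\frac{g(d)}{500}.$$

Apply Lemma 3 with $T=h+g(p)$, and set $\xi_n=h_n$. Part (a) gives the bound on $\delta_\gamma$. Part (b) and (A.5) give $\limsup P(\mathcal D)\le\alpha$.

Finally, a member of group $l$ has $\mu_j^2\le4/\|v_j\|^2\le4A\sqrt{2k}$. This is $o(\log p)$ because $\log p\ge k^{2/3}$, as claimed in Section 4. ∎

### A.6. Proof of Theorem 3

Take $N=k_n$, $q=p_0$ and uniform weights. Let $s_1,\dots,s_q$ be independent and uniform on $\{\pm N^{-1/2}\}^N$. Put $z_j=\sqrt{2h_n}\,s_j$ and $v_j=s_j/\sqrt{2h_n}$. As above,

$$E\chi^2\le e^{2h_n}/p_0+e^{2h_n^2/k_n}-1\to0,$$

so we can fix signs with $\chi\to0$.

Since $\|v_j^{(r)}\|^2\le1/(2h_n)$, we always have $\Delta(B,r)\ge2h_n$. If $r+|B|>k_n$, the $v_j^{(r)}$, $j\in B$, are dependent, and $\Delta(B,r)=\infty$. Lemma 3 with $T=\max(T_n,h_n)$ completes the proof. ∎

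## References

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528-551.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* **24**, 295-300.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1**, 290-330.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In *Proc. 41st ACM Symposium on Theory of Computing*, 371-380.

Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by F-testing. *Statist. Sinica* **25**, 1637-1658.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. *Econometrica* **79**, 453-497.

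Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001-1008.

Li, Y., Luo, Y., Ferrari, D., Hu, X. and Qin, Y. (2019). Model confidence bounds for variable selection. *Biometrics* **75**, 392-403.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* **41**, 2852-2876.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Tse, T. (2027). Model confidence sets via universal inference. arXiv:2612.43041.

Zheng, C., Ferrari, D. and Yang, Y. (2019). Model selection confidence sets by likelihood ratio testing. *Statist. Sinica* **29**, 827-851.
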